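# Policy iteration under deep input saturation: an exact inverse-square error law for two integrators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reinforcement learning (RL) methods for the input-constrained Hamilton–Jacobi–Bellman equation (HJBE) commonly implement policy iteration with hyperbolic tangent saturation. For a linear-quadratic problem without constraints, policy iteration converges quadratically. This paper shows that not even a linear rate holds uniformly in the input bound $\beta$. Consider the planar plant $\dot x=u$ with a positive definite quadratic state cost, started from the saturated linear quadratic regulator (LQR). If the cost matrix is diagonal, the relative cost error after $i$ exact iterations is at most $2/(3^{2^i}-1)$ for every $\beta$. Otherwise, as $\beta\to0$ with $i$ fixed, the relative error at a fixed state tends to $(c_0+c_1i)^{-2}$, with explicit positive constants. The cause is that each policy improvement reflects a sliding line across the optimal one. The same lower bound holds, as the control weight tends to zero, for smooth planar plants with two independent inputs whose cost Hessian is positive definite and nondiagonal in the input coordinates. For a second family, with condition number $\chi$, relative accuracy $\varepsilon$ for all $\beta$ requires at least $(\sqrt{\chi/\varepsilon}-3)/2$ iterations, against $O(\log\chi+\log\log(1/\varepsilon))$ without constraints. How small $\beta$ must be for a given $i$ is not estimated.

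*Keywords:* Constrained optimal control; Policy iteration; Off-policy reinforcement learning; Lower bound; Sliding mode

## 1. Introduction

Optimal feedback is described by the HJBE, and many RL methods for this equation are implementations of policy iteration. Much of its appeal lies in its speed. For example, Kleinman (1968) obtained quadratic convergence for the LQR problem, and Puterman and Brumelle (1979) analyzed policy iteration as Newton's method. For nondegenerate diffusions, Kerimkulov, Šiška, and Szpruch (2020) proved a geometric rate. Gomes, Guo, Kim, Tran, and Zhang (2026) proved local quadratic convergence for viscous Hamilton–Jacobi equations. For deterministic plants, Tang, Tran, and Zhang (2023) obtained a geometric rate after adding numerical viscosity, with a constant that blows up as the mesh is refined. However, these rates do not cover the undiscretized iteration for a deterministic plant with bounded inputs.

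Input bounds are often handled through the nonquadratic penalty of Lyshevski (1998). Abu-Khalaf and Lewis (2005) developed the corresponding successive approximation, and Kundu and Kunisch (2020) studied a version based on projection. Luo, Wu, Huang, and Liu (2015) showed how to carry out the iteration of Abu-Khalaf and Lewis from off-policy data. Their convergence theorem gives any prescribed accuracy once the bases are large enough and the iteration index exceeds an unspecified number $I_1$. Slow convergence is known in other settings. Fearnley (2010) constructed Markov decision processes on which policy iteration takes exponentially many steps, and Dunn (1979) related the speed of conditional gradient methods to the singularity of the extremal. To our knowledge, it was not known whether saturation alone can slow exact policy iteration on a fixed linear plant with a convex cost.

In this paper, it is shown that it can, and the loss is computed exactly. For two integrators and a class of linear initial actors, the relative error of the $i$th iterate at a fixed state has a limit of order $i^{-2}$ as $\beta\to0$ (Theorem 1). With the LQR start, this happens precisely when the cost matrix is not diagonal (Theorem 2). Consequently, no bound on $I_1$ that is uniform in $\beta$ can be $o(\varepsilon^{-1/2})$ in the relative accuracy $\varepsilon$. Its dependence on the conditioning of the cost is also exponentially worse than without constraints (Theorem 3). The lower bound extends to planar nonlinear plants with two independent inputs, a nondiagonal cost Hessian and a vanishing control weight (Theorem 4). Section 2 states the problem, and Section 3 shows that the iteration is well defined. The theorems are proved in Section 4 and illustrated in Section 5, and Section 6 concludes.

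*Notation:* Smooth means $C^\infty$. Scalar functions act on vectors componentwise. The subscripts $x,z,y,s,w$ denote partial derivatives. The positive constants $c$ and $C$ may change from line to line, and may depend on the policy and on the order of differentiation. We write $A\asymp B$ if $cB\le A\le CB$.

## 2. Problem description

Consider the plant

$$\dot x=f(x)+g(x)u,\qquad |u_l|\le\beta, \tag{1}$$

with the cost

$$\int_0^\infty\big(Q(x)+W(u)\big)\,dt,\qquad W(u)=2r\sum_l\int_0^{u_l}\varphi^{-1}(s)\,ds,\qquad \varphi(s)=\beta\tanh\frac s\beta, \tag{2}$$

where $Q$ is positive definite and $r>0$. Let $V^*(x)$ be the infimum of (2) over all measurable inputs that obey the bound.

Given an initial actor $\nu^{(0)}$, policy iteration computes the cost $V^{(i)}$ of the policy $u^{(i)}=\varphi(\nu^{(i)})$ from

$$[\nabla V^{(i)}]^{\mathrm T}(f+gu^{(i)})+Q+W(u^{(i)})=0,\qquad V^{(i)}(0)=0, \tag{3}$$

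and then sets

$$\nu^{(i+1)}=-\frac1{2r}\,g^{\mathrm T}\nabla V^{(i)}. \tag{4}$$

Each $V^{(i)}$ is considered on the domain of attraction of its policy. By Theorem 1 of Luo et al. (2015), their off-policy iteration generates the same sequence when it is solved exactly.

Fix a compact neighborhood $\mathcal X$ of the origin. Costs grow as $\beta$ decreases, so progress is measured by the relative error

$$E_i\triangleq\sup\frac{V^{(i)}(x)-V^*(x)}{V^*(x)}, \tag{5}$$

where the supremum is over the nonzero $x\in\mathcal X$ at which $V^{(i)}$ is defined. The problem is to find how fast $E_i$ can be guaranteed to decrease when the guarantee may not depend on the depth of saturation.

## 3. Successive approximation for two integrators

Until Section 4.4, we take

$$\dot x=u,\qquad x=(z,y)\in\mathbb R^2,\qquad r=1,\qquad Q(x)=x^{\mathrm T}Sx,\qquad \nu^{(0)}(x)=-Kx, \tag{6}$$

where $S$ and $K$ are symmetric positive definite. The choice $K=S^{1/2}$ is the LQR gain. Dividing state and input by $\beta$ gives

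$$V^{(i)}_\beta(x)=\beta^2V_1^{(i)}(x/\beta),\qquad \nu_\beta^{(i)}(x)=\beta\nu_1^{(i)}(x/\beta),\qquad V^*_\beta(x)=\beta^2V_1^*(x/\beta), \tag{7}$$

where the subscript shows the input bound. Hence it suffices to study large states with $\beta=1$.

Put $p=-\nu$ and $h(s)=s\tanh s-\ln\cosh s$. For $\beta=1$, one step of (3)–(4) reads

$$V_z\tanh p_1+V_y\tanh p_2=Q+2h(p_1)+2h(p_2),\qquad p^+=\tfrac12\nabla V. \tag{8}$$

As $|s|\to\infty$, $h(s)$ tends to $\ln2$, and all derivatives of $h$ and $\tanh$ decay exponentially.

We first record a standard smoothness fact. Ehring, Azmi, and Haasdonk (2025) give a detailed treatment without the parameter.

**Lemma 1.** *Let $F(x,\rho)\in\mathbb R^2$ and $G(x,\rho)\in\mathbb R$ be smooth near $\mathbb R^2\times\{0\}$ and vanish at $x=0$. Suppose that the origin is globally asymptotically stable for $\dot x=F(x,0)$ and that $F_x(0,0)$ is Hurwitz. Then, for $(x(0),\rho)$ in a neighborhood of $\mathbb R^2\times\{0\}$, the solution of $\dot x=F(x,\rho)$ tends to the origin, and $\int_0^\infty G(x(t),\rho)\,dt$ is smooth in $(x(0),\rho)$.*

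**Proof.** A quadratic Lyapunov function gives a neighborhood of $(0,0)$ on which the solutions and the transition matrices of the variational equation decay exponentially, with uniform constants. Each derivative of $x(t)$ with respect to $(x(0),\rho)$ solves a forced variational equation. Every forcing term contains either a lower derivative of $x(t)$ or a factor $\partial_\rho^jF(x(t),\rho)=O(|x(t)|)$. By induction, all these derivatives decay exponentially, and so do those of $G(x(t),\rho)$. This proves the claim near $(0,0)$. Every point of $\mathbb R^2\times\{0\}$ has a neighborhood that the flow carries into this one in a fixed finite time. □

**Lemma 2.** *For (6), every $u^{(i)}$ is globally asymptotically stabilizing, and every $V^{(i)}$ is smooth on $\mathbb R^2$.*

**Proof.** Let $\beta=1$. Suppose that $p=\nabla J$, where $J$ is smooth, positive definite and proper, has no nonzero critical point, and has a positive definite Hessian $\Gamma$ at the origin. This holds initially with $J=x^{\mathrm T}Kx/2$.

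Then $J$ is a strict Lyapunov function for $\dot x=-\tanh\nabla J$, whose Jacobian at the origin is $-\Gamma$. By Lemma 1, the cost $V$ is smooth. It is positive definite, and it is proper because the speed is bounded. By (8), it has no nonzero critical point. Its Hessian $2\Pi$ at the origin satisfies $\Gamma\Pi+\Pi\Gamma=S+\Gamma^2$, so it is positive definite. Thus $V/2$ has all the properties assumed of $J$. □

## 4. Convergence rate under deep saturation

Far from the origin, the policies considered below drive $z$ down at full speed. They drive $y$ at full speed toward a ray $y=\kappa z$, along which the state then slides. The leading term of the cost is easy to predict. However, (4) differentiates the cost, so the prediction must be justified with all derivatives before it can be iterated.

### 4.1. Evaluation of a sliding policy

For a nondegenerate compact interval $\mathcal I\subset(-1,1)$, let

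$$\Sigma(\mathcal I)\triangleq\{(z,y):z\ge Z,\ y/z\in\mathcal I\}.$$

Here $Z\ge1$ is large and may be increased finitely many times within a proof. Asymptotic estimates on $\Sigma(\mathcal I)$ refer to $z\to\infty$ and are uniform in $y$. For a smooth function $F$ on this sector:

- $F\in\mathcal O^k$ means that $\partial^\alpha F=O(z^{k-|\alpha|})$ for every multi-index $\alpha$.
- $F$ is *negligible* if $F\in\mathcal O^k$ for every integer $k$.
- $F$ is *tame* if $F$ and each of its derivatives is bounded by some power of $z$.
- $F\sim P$ on $\mathcal I$, for a homogeneous polynomial $P$ of degree $k$, means that $\partial^\alpha(F-P)=o(z^{k-|\alpha|})$ for every $\alpha$.

**Definition 1** (*Sliding actor*). A smooth $p=(p_1,p_2)$ slides along $\kappa$ on $\mathcal I$ if $\kappa$ is interior to $\mathcal I$ and $p_l\sim P_l$ on $\mathcal I$, where $P_1,P_2$ have the same degree $k\in\{1,2\}$ and, for $\xi\in\mathcal I$,

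$$P_1(1,\xi)>0,\qquad \operatorname{sign}P_2(1,\xi)=\operatorname{sign}(\xi-\kappa),\qquad b\triangleq\partial_yP_2(1,\kappa)>0. \tag{9}$$

□

The next proof treats a steep switching law as a singular perturbation, a familiar viewpoint (Buzzi, da Silva, & Teixeira, 2006; Fenichel, 1979). The required estimates are derived directly.

**Lemma 3.** *Let $p$ slide along $\kappa$ on $\mathcal I$, and let $V$ be a smooth solution on $\mathbb R^2$ of the first equation in (8). Then $V\sim U$ on every compact interval $\mathcal I'$ that is interior to $\mathcal I$ and lies strictly below $\kappa$, where $U$ is the cubic form*

$$U(z,y)=\int_0^{z_*}Q(\zeta,\kappa\zeta)\,d\zeta+\int_{z_*}^{z}Q(\zeta,z+y-\zeta)\,d\zeta,\qquad z_*=\frac{z+y}{1+\kappa}. \tag{10}$$

**Proof.** *Step 1: reduction to a scalar equation.* Choose a compact interval $\mathcal I_0\subset\mathcal I$, with $\kappa$ in its interior, such that $\partial_yp_2\asymp z^{k-1}$ on $\Sigma(\mathcal I_0)$. On the rest of $\Sigma(\mathcal I)$ we have $|p_2|\ge cz$, so $\tanh p_2-\operatorname{sign}(y-\kappa z)$ and $h(p_2)-\ln2$ are negligible there. Likewise, $\tanh p_1-1$ and $h(p_1)-\ln2$ are negligible on all of $\Sigma(\mathcal I)$.

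Thus $z$ decreases along trajectories, which are graphs of solutions of $dy/dz=v\triangleq\tanh p_2/\tanh p_1$. Eq. (8) becomes

$$V_z+vV_y=\ell,\qquad v=\tanh p_2+N_1,\qquad \ell=Q+2\ln2+2h(p_2)+N_2, \tag{11}$$

with $N_1,N_2$ negligible. In particular, $v$ and $\ell$ are tame, and $v_y\ge-Cz^{-2}$ on $\Sigma(\mathcal I)$.

The slope $v$ tends to $1$ on the upper edge of the sector and to $-1$ on the lower edge. The edges have slopes in $(-1,1)$, so a trajectory stays in $\Sigma(\mathcal I)$ until it reaches $z=Z$.

*Step 2: $V$ is tame.* Let $\psi(\zeta)$, $Z\le\zeta\le z$, be the trajectory with $\psi(z)=y$. Its derivative $\partial_y^j\psi$ solves a linear equation with coefficient $v_y$, forced by a polynomial in derivatives of $v$ and lower derivatives of $\psi$. The propagator from $\zeta_2$ down to $\zeta_1<\zeta_2$ is $\exp(-\int_{\zeta_1}^{\zeta_2}v_y)\le C$. By induction, each $\partial_y^j\psi$ is bounded by a power of $z$. Now

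$$V(z,y)=V(Z,\psi(Z))+\int_Z^z\ell(\zeta,\psi(\zeta))\,d\zeta,$$

and $V(Z,\cdot)$ is a fixed smooth function on a compact interval. Hence $V$ and its $y$-derivatives are polynomially bounded. Eq. (11) gives the same for all other derivatives.

*Step 3: a trajectory inside the unsaturated layer.* Choose $M$ with $\tanh M>|\kappa|$. For $|s|\le M$, the equation $p_2(z,y)=s$ has a unique solution $y=Y(z,s)$ in $\Sigma(\mathcal I_0)$, and $Y/z\to\kappa$ uniformly in $s$. Applying the implicit function theorem to $\lambda^{-k}p_2(\lambda\,\cdot)$ gives $\partial_z^j\partial_s^lY=O(z^{1-j-kl})$.

In the coordinate $s$, the trajectory equation is

$$s'=F(z,s)\triangleq\big[\partial_zp_2+(\tanh s+N_1)\,\partial_yp_2\big]_{y=Y(z,s)}.$$

Euler's identity gives $\partial_zP_2(1,\kappa)=-\kappa b$. Therefore, uniformly for $|s|\le M$,

$$\partial_z^j\partial_s^lF=O(z^{k-1-j}),\qquad z^{1-k}F\to b(\tanh s-\kappa),\qquad z^{1-k}F_s\to b\operatorname{sech}^2s. \tag{12}$$

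So $F(z,M)>0>F(z,-M)$, and the strip $|s|\le M$ is invariant as $z$ decreases. Take the solutions with $s(N)=0$ and let $N\to\infty$. By the Arzelà–Ascoli theorem, a subsequence converges to a solution $s(z)$ on $[Z,\infty)$ with $|s|\le M$. Put $\gamma(z)=Y(z,s(z))$. We claim that

$$\partial_z^js=O(z^{-j}),\qquad \partial_z^j\gamma=O(z^{1-j}),\qquad j\ge0. \tag{13}$$

Assume the first estimate for all orders below $j\ge1$, and let $\phi=\partial_z^js$. Differentiating $s'=F$ a total of $j-1$ times shows that $\phi$ is polynomially bounded. One more differentiation gives $\phi'=F_s\phi+R$, where $R=O(z^{k-1-j})$ by (12). Since $F_s\ge cz^{k-1}\ge c$, the only polynomially bounded solution is

$$\phi(z)=-\int_z^\infty\exp\Big(-\int_z^\zeta F_s\Big)R(\zeta)\,d\zeta .$$

For $\zeta\ge z$ we have $|R(\zeta)|\le Cz^{-j}F_s(\zeta,s(\zeta))$, so $\phi=O(z^{-j})$. The estimate for $\gamma$ follows from the chain rule.

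*Step 4: coordinates relative to $\gamma$.* On the part of $\Sigma(\mathcal I)$ where $w\triangleq\gamma(z)-y\ge0$, put

$$\widetilde V(z,w)=V(z,\gamma-w),\qquad L(z,w)=\ell(z,\gamma-w),\qquad B(z,w)=v(z,\gamma)-v(z,\gamma-w).$$

Then $dw/dz=B$ along trajectories, and $\widetilde V_z+B\widetilde V_w=L$. With $\mu=\min(1,z^{k-1}w)$, we claim that

$$B\ge c\mu,\qquad |\partial_z^jB|\le Cz^{-j}\mu,\qquad |\partial_z^jL|\le Cz^{2-j},\qquad j\ge0. \tag{14}$$

Outside $\Sigma(\mathcal I_0)$, we have $\mu=1$ and $B=1+\tanh s(z)$ up to a negligible term. There (14) follows from (11) and (13).

Inside $\Sigma(\mathcal I_0)$, write $p_2(z,\gamma-w)=s(z)-\omega$, where

$$\omega=wG,\qquad G=\int_0^1\partial_yp_2(z,\gamma-\tau w)\,d\tau\asymp z^{k-1}.$$

By (13), $\partial_z^j\ln G=O(z^{-j})$ for $j\ge1$. Let $T$ be either $\tanh$ or $h$. The exponential decay of the derivatives of $T$ gives

$$\big|\partial_s^j(\omega\partial_\omega)^l\,[T(s)-T(s-\omega)]\big|\le C\min(1,\omega),\qquad |s|\le M,\ \omega\ge0.$$

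The chain rule in the variables $(s,\ln\omega)$ therefore bounds the $j$th $z$-derivative of $T(s)-T(s-\omega)$ by $Cz^{-j}\mu$. Also, $\tanh s-\tanh(s-\omega)\ge c\min(1,\omega)$. Finally, the contribution of $N_1$ to $B$ is $O(z^{-N}\min(1,w))$ for every $N$, and so are its $z$-derivatives. Since $\min(1,w)\le\mu$, this proves (14). In particular,

$$|\partial_z^j(1/B)|\le Cz^{-j}(1+1/w),\qquad |\partial_z^j(L/B)|\le Cz^{2-j}(1+1/w). \tag{15}$$

*Step 5: the leading term.* Start at $(\lambda,y_0)\in\Sigma(\mathcal I')$ with $\lambda$ large. Put $w_0=\gamma(\lambda)-y_0\asymp\lambda$ and $w_1=e^{-\sqrt\lambda}$. The number $z_*$ in (10) for this point satisfies $z_*\asymp\lambda$.

Fix a small $\delta>0$. The trajectory has slope $-1+o(1)$ until it meets the ray $y=(\kappa-\delta)z$. This happens at $z=z_*+O(\delta\lambda)+o(\lambda)$, where $w\le2\delta\lambda$. By (15), $w$ then falls to $w_1$ while $z$ decreases by at most $C(\delta\lambda+\sqrt\lambda)$, with $C$ independent of $\delta$. Since $\delta$ is arbitrary, $w_1$ is reached at some $z_1=z_*+o(\lambda)$. Writing the trajectory as $z=z(w)$, we obtain

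$$\widetilde V(\lambda,w_0)=\widetilde V(z_1,w_1)+\int_{w_1}^{w_0}\frac LB\big(z(w),w\big)\,dw. \tag{16}$$

By Step 2 and (13), $\widetilde V$ is tame. Moreover, $\widetilde V_z(z,0)=L(z,0)$. Hence, for $z\asymp\lambda$ and all $j$ and $N$,

$$\partial_z^j\widetilde V(z,w_1)=\partial_z^j\widetilde V(z,0)+O(\lambda^{-N}),\qquad \partial_z^j\widetilde V(z,0)=O(\lambda^{3-j}). \tag{17}$$

As $L(z,0)=Q(z,\kappa z)+o(z^2)$, the first term on the right of (16) equals the first integral in (10) up to $o(\lambda^3)$. The second term is $\int_{z_1}^\lambda\ell\,dz$ along the trajectory just described, so it equals the second integral in (10) up to $o(\lambda^3)$. Thus $V=U+o(z^3)$ on $\Sigma(\mathcal I')$.

*Step 6: derivatives.* Keep $w_0$ and $w_1$ fixed, and vary the initial value $z(w_0)$ near $\lambda$ in $dz/dw=1/B$. We have $\int_{w_1}^{w_0}(1+1/w)\,dw=O(\lambda)$. By (15), the coefficient of the variational equation therefore has a bounded absolute integral.

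It follows by induction that the $j$th derivative of $z(w)$ with respect to its initial value is $O(\lambda^{1-j})$. Indeed, its equation is forced by a term of size $O(\lambda^{-j}(1+1/w))$, and Gronwall's inequality applies. Differentiating (16) and using (15) and (17) now gives $\partial_z^j\widetilde V(\lambda,w_0)=O(\lambda^{3-j})$.

On $\Sigma(\mathcal I')$ we have $p_2\le-cz$, so $1/B\in\mathcal O^0$ and $L\in\mathcal O^2$ as functions of $(z,w)$. The identity $\widetilde V_w=(L-\widetilde V_z)/B$ gives $\partial_z^j\partial_w^l\widetilde V=O(z^{3-j-l})$ by induction on $l$. By (13), $V\in\mathcal O^3$ on $\Sigma(\mathcal I')$.

The functions $\lambda^{-3}V(\lambda\,\cdot)$ are thus bounded in every $C^j$ on $\{1\le z\le2,\ y/z\in\mathcal I'\}$, and they converge uniformly to $U$. By the Arzelà–Ascoli theorem, they converge in every $C^j$. This means that $V\sim U$. □

### 4.2. Improvement of a sliding policy

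After interchanging the coordinates if necessary, $S_{22}\ge S_{11}$. Then

$$Q=q\big[az^2+(y-\theta z)^2\big],\qquad q=S_{22},\quad a=\frac{\det S}{S_{22}^2},\quad \theta=-\frac{S_{12}}{S_{22}}\in(-1,1). \tag{18}$$

For a given $z$, the state cost is smallest on the ray $y=\theta z$. The second input of the initial policy switches on the ray of slope $\kappa_0=-K_{12}/K_{22}$. For $\kappa_0\ne\theta$, define

$$\sigma_i=(-1)^i\operatorname{sign}(\kappa_0-\theta),\qquad m_0=\frac1{|\kappa_0-\theta|},\qquad m_{i+1}=m_i+\frac2{1+\sigma_i\theta},\qquad \kappa_i=\theta+\frac{\sigma_i}{m_i}.$$

Since the signs alternate,

$$n_i\triangleq m_i+\frac1{1+\sigma_i\theta}=n_0+\frac{2i}{1-\theta^2}. \tag{19}$$

**Theorem 1.** *Consider (6) with $Q$ as in (18). Assume that $|\kappa_0|<1$, $\kappa_0\ne\theta$ and $K_{11}+K_{12}\kappa_1>0$. Let $x^\circ=z^\circ(1,\theta)$ with $z^\circ>0$. Then, for every fixed $i\ge0$,*

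$$\lim_{\beta\to0}\frac{V^{(i)}(x^\circ)}{V^*(x^\circ)}=1+\frac1{a\,n_i^2},\qquad\qquad \lim_{\beta\to0}\frac{u_2^{(i)}(x^\circ)}\beta=\sigma_i. \tag{20}$$

*In particular, $\liminf_{\beta\to0}E_i\ge1/(an_i^2)$.*

**Proof.** First let $\beta=1$. All $\kappa_i$ lie in $(-1,1)$, because $1/m_{i+1}<(1+\sigma_i\theta)/2$. We prove by induction that $p^{(i)}$ slides along $\kappa_i$ on an interval $\mathcal I^{(i)}$ whose interior also contains $\kappa_{i+1}$.

For $i=0$, take $P=Kx$. The function $P_1(1,\xi)=K_{11}+K_{12}\xi$ is positive at $\kappa_1$ by assumption, and it equals $\det K/K_{22}>0$ at $\kappa_0$. Also, $P_2(1,\xi)=K_{22}(\xi-\kappa_0)$. So a slight enlargement of the interval between $\kappa_0$ and $\kappa_1$ serves as $\mathcal I^{(0)}$.

Assume the claim for $i$. By the reflection $y\mapsto-y$, we may suppose that $\sigma_i=1$. Then $\kappa_{i+1}<\theta<\kappa_{i+2}<\kappa_i$. Put $d=1+\theta$ and $\eta=y-\theta z$. On the straight segment in (10), $\eta$ increases at rate $d$ as $z$ decreases, and it ends at the value

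$$H=\frac{z_*}{m_i}=\frac{z+y}{d\,n_i}=\frac{z+\eta/d}{n_i}.$$

Therefore

$$U=\frac q3\Big[az^3+m_iH^3+\frac{H^3-\eta^3}d\Big]=\frac q3\Big[az^3+n_iH^3-\frac{\eta^3}d\Big]. \tag{21}$$

Differentiation gives

$$U_z=q\Big[az^2+\frac{H^2+\theta\eta^2}d\Big],\qquad U_y=\frac qd\,(H^2-\eta^2)=\frac{q\,m_im_{i+1}}{d\,n_i^2}\,(\kappa_iz-y)(y-\kappa_{i+1}z). \tag{22}$$

For $y/z<\kappa_i$, $U_y$ has the sign of $y/z-\kappa_{i+1}$, and its zero is simple. For $y/z\in[\kappa_{i+1},\kappa_i]$, we have $\eta^2\le H^2$, so $U_z\ge qaz^2$.

Let $\mathcal I^{(i+1)}$ be an enlargement of $[\kappa_{i+1},\kappa_{i+2}]$ so slight that it is interior to $\mathcal I^{(i)}$, lies below $\kappa_i$, and keeps $U_z$ positive. Lemmas 2 and 3 give $p^{(i+1)}\sim\frac12\nabla U$ on this interval. By (22), the conditions (9) hold with $\kappa=\kappa_{i+1}$. This completes the induction.

Next, apply Lemma 3 on a small interval about $\theta$. Eqs. (7) and (21), with $\eta=0$, give

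$$\lim_{\beta\to0}\beta V^{(i)}(x^\circ)=\frac q3\,(z^\circ)^3\big(a+n_i^{-2}\big). \tag{23}$$

Every input that obeys the bound gives $z(t)\ge z^\circ-\beta t$. Hence $\beta V^*(x^\circ)\ge qa(z^\circ)^3/3$. On the other hand, $V^*\le V^{(j)}$ for every $j$, and $n_j\to\infty$. Thus $\beta V^*(x^\circ)\to qa(z^\circ)^3/3$, which proves the first limit in (20).

The second limit follows from Definition 1, because $\theta\in\mathcal I^{(i)}$ and $\operatorname{sign}(\theta-\kappa_i)=-\sigma_i$. For the last assertion, choose $z^\circ$ so small that $x^\circ\in\mathcal X$. □

**Remark 1.** Eq. (22) explains the slow convergence. The old policy will be captured by its sliding line at offset $H$ from the best ray. Its value function counts any postponement of that capture as a gain, as long as $\eta^2<H^2$. The improved policy therefore moves at full speed across the best ray and stops at the mirror position $\eta=-H$. The sliding line is reflected, and progress comes only from the time spent crossing. □

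**Remark 2.** By (7), Theorem 1 also describes one fixed problem. With $\beta=1$, the supremum of $V^{(i)}/V^*-1$ over $\mathbb R^2\setminus\{0\}$ is at least $1/(an_i^2)$ for every $i$. □

### 4.3. Bounds on the number of iterations

A natural initial actor is the optimal one for the unconstrained problem. For this start, the fast and slow cases can be separated completely.

**Theorem 2.** *Consider (6) with $K=S^{1/2}$.*

*(1) If $S$ is diagonal, then $E_i\le2/(3^{2^i}-1)$ for all $\beta>0$ and $i\ge0$.*

*(2) If $S$ is not diagonal, then Theorem 1 applies, and for every fixed $i\ge0$,*

$$\liminf_{\beta\to0}E_i\ \ge\ \frac1{an_i^2}=\left[\frac{1+\sqrt a}{|\theta|}+\frac{\sqrt a}{1-|\theta|}+\frac{2\sqrt a}{1-\theta^2}\,i\right]^{-2}. \tag{24}$$

**Proof.** (1) By (7), it suffices to bound $V^{(i)}/V^*$ on $\mathbb R^2\setminus\{0\}$ for $\beta=1$. The problem splits into two scalar problems. In the $l$th one, take $x_l>0$ and put $\tau=\sqrt{S_{ll}}\,x_l$. Then (8) reads

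$$p^{(0)}=\tau,\qquad p^{(i+1)}=\frac{h(p^{(i)})+\tau^2/2}{\tanh p^{(i)}}.$$

This is Newton's method for $\ln\cosh p=\tau^2/2$. Let $p^*$ be the positive root, extended as an odd function of $x_l$.

The minimum of $2pu+W(u)$ over $|u|\le1$ is $-2\ln\cosh p$. Hence $2p^*u+W(u)+\tau^2\ge0$. Every trajectory of finite cost comes arbitrarily close to the origin, so integration shows that the scalar optimal cost is at least $2\int_0^{x_l}p^*$. The cost of the $i$th policy is $2\int_0^{x_l}p^{(i+1)}$. It therefore suffices to bound $e_i=p^{(i+1)}/p^*-1$, which is nonnegative by convexity of $\ln\cosh$.

For $p\ge p^*$, concavity of $\tanh$ gives

$$p^+-p^*=\int_{p^*}^p\Big(1-\frac{\tanh s}{\tanh p}\Big)ds\le\int_{p^*}^p\Big(1-\frac sp\Big)ds=\frac{(p-p^*)^2}{2p}.$$

We thus obtain the error recursion of Heron's square root method,

$$e_{i+1}\le\frac{e_i^2}{2(1+e_i)}. \tag{25}$$

Moreover, $p^*\ge\max(\tau,\tau^2/2)$, $h(\tau)\le\frac12\tau\tanh\tau$ and $\tau/\tanh\tau\le1+\tau$. So $p^{(1)}\le\tau+\tau^2/2\le2p^*$, that is, $e_0\le1$. The right side of (25) is increasing in $e_i$ and maps $2/(t-1)$ to $2/(t^2-1)$. Starting from $t=3$ proves the claim.

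(2) By reflection, assume that $\theta>0$. The matrix $S^{1/2}$ is a positive multiple of $S+\sqrt{\det S}\,I$, and hence of

$$\begin{bmatrix}a+\theta^2+\sqrt a&-\theta\\-\theta&1+\sqrt a\end{bmatrix}.$$

Thus $\kappa_0=\theta/(1+\sqrt a)$, $\sigma_0=-1$ and $m_0=(1+\sqrt a)/(\theta\sqrt a)$. Since $\kappa_1<\theta+1/m_0<\theta+\sqrt a$, we have $\theta\kappa_1<a+\theta^2+\sqrt a$. The assumptions of Theorem 1 hold, and (19) gives (24). □

Next, we compare the constrained and unconstrained iterations from the same initial actor. Let $N(\varepsilon)$ be the least $i$ such that $E_i\le\varepsilon$ for all $\beta>0$, with $N(\varepsilon)=\infty$ if there is none. Part (2) below is a version of Kleinman's classical result with explicit constants.

**Theorem 3.** *In (6), let $Q=az^2+y^2$ with $0<a\le1$, and let $K=\begin{bmatrix}2&-1\\-1&2\end{bmatrix}$.*

*(1) For every fixed $i$, $\liminf_{\beta\to0}E_i\ge1/\big(a(2i+3)^2\big)$. Hence*

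$$N(\varepsilon)\ge\frac1{2\sqrt{a\varepsilon}}-\frac32.$$

*(2) Without the constraint, that is, for $\varphi(s)=s$, we have $E_{i_0+j}\le2/(3^{2^j}-1)$ for all $j\ge0$, where $i_0=\lceil\log_2(3/\sqrt a)\rceil$.*

**Proof.** (1) Here $\theta=0$, $\kappa_0=1/2$, $\kappa_1=-1/4$ and $n_i=2i+3$. Theorem 1 applies.

(2) Write $V^{(i)}=x^{\mathrm T}\Pi_ix$ and $D_i=\Pi_i-S^{1/2}\ge0$. From $K\Pi_0+\Pi_0K=S+K^2$, we get $\operatorname{tr}\Pi_0=\frac12\operatorname{tr}(K^{-1}S+K)<3$. The later steps satisfy $\Pi_i\Pi_{i+1}+\Pi_{i+1}\Pi_i=S+\Pi_i^2$, which is equivalent to

$$\Pi_iD_{i+1}+D_{i+1}\Pi_i=D_i^2.$$

Since $\Pi_i\ge D_i+\sqrt a\,I$,

$$2\operatorname{tr}D_{i+1}=\operatorname{tr}(\Pi_i^{-1}D_i^2)\le\operatorname{tr}\big((D_i+\sqrt a\,I)^{-1}D_i^2\big)\le\frac{(\operatorname{tr}D_i)^2}{\operatorname{tr}D_i+\sqrt a}.$$

So $e_i=\operatorname{tr}D_i/\sqrt a$ satisfies (25), and $E_i\le e_i$. We have $e_0<3/\sqrt a$, and each step at least halves $e_i$. Thus $e_{i_0}\le1$, and the claim follows as in Theorem 2. □

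The condition number of this cost is $\chi=1/a$. Letting $a\to0$ shows that no fixed number of iterations brings the cost within a constant factor of the optimum for all $a$ and $\beta$.

**Remark 3.** Theorem 2 of Luo et al. (2015) asserts that, for large bases and $i\ge I_1$, the learned critic is within a given tolerance of both $V^{(i)}(x)$ and $V^*(x)$. With $x=x^\circ$ and tolerance $\varepsilon V^*(x^\circ)/2$, these two conclusions imply that $V^{(i)}(x^\circ)\le(1+\varepsilon)V^*(x^\circ)$. Under the assumptions of our Theorem 1, an index $I_1$ that works for all $\beta$ must therefore satisfy

$$I_1\ge\frac{1-\theta^2}2\Big(\frac1{\sqrt{a\varepsilon}}-n_0\Big).$$

This holds whatever bases, weight functions, behavior policies and sample sizes are used, even if they depend on $\beta$. Nothing is claimed about a scheme whose iterates do not follow (3)–(4). □

### 4.4. Extension to nonlinear plants

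The plant (6) is the local model of every smooth planar plant with two independent inputs when control is cheap. The lower bound therefore also appears with a fixed input bound, in every neighborhood of the origin.

**Theorem 4.** *Let $x,u\in\mathbb R^2$, and let $f$, $g$ and $Q$ be smooth, with $f(0)=0$ and $g(0)$ invertible. Assume that $S=\frac12g(0)^{\mathrm T}\nabla^2Q(0)\,g(0)$ is positive definite and not diagonal. Fix $\beta$ and $\mathcal X$. For each $r$, let $\nu^{(0)}$ be the LQR law of the linearized problem with control weight $rI$. Then, for every fixed $i$, $\liminf_{r\to0}E_i$ is at least the right side of (24).*

**Proof.** A linear change of state makes $g(0)=I$. Put

$$\rho=\sqrt r,\qquad x=\beta\rho\bar x,\qquad t=\rho\bar t,\qquad u=\beta\bar u,\qquad \nu=\beta\bar\nu,\qquad V=\beta^2\rho^3\bar V.$$

This transforms (1)–(4) into the same iteration with unit bound, unit control weight and data

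$$\bar f=\beta^{-1}f(\beta\rho\bar x),\qquad \bar g=g(\beta\rho\bar x),\qquad \bar Q=(\beta\rho)^{-2}Q(\beta\rho\bar x).$$

By Taylor's formula, these data extend smoothly through $\rho=0$, where they reduce to those of (6). The initial actor is $-K_\rho\bar x$, where $K_\rho$ is the positive definite solution of

$$K_\rho^2=S+\rho\big(f_x(0)^{\mathrm T}K_\rho+K_\rho f_x(0)\big).$$

By the implicit function theorem, $K_\rho$ is smooth near $\rho=0$, and $K_0=S^{1/2}$.

Suppose that $\bar\nu^{(j)}(\bar x,\rho)$ is smooth near $\mathbb R^2\times\{0\}$, vanishes at $\bar x=0$, and equals the $j$th actor of (6) at $\rho=0$. By Lemmas 1 and 2, $\bar V^{(j)}$ is defined and smooth near $\mathbb R^2\times\{0\}$. It has a minimum at $\bar x=0$, so $\bar\nu^{(j+1)}$ has the same three properties. By induction, every $\bar V^{(j)}$ is smooth near $\mathbb R^2\times\{0\}$.

Fix $\delta>0$. By (23) and (7), there are an index $j$ and a state $\bar x$ with

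$$\frac{\bar V^{(i)}(\bar x,0)}{\bar V^{(j)}(\bar x,0)}>1+\frac1{an_i^2}-\delta.$$

For all small $\rho>0$, this inequality persists and $x=\beta\rho\bar x$ lies in $\mathcal X$. Since $V^*\le V^{(j)}$, we obtain $E_i>1/(an_i^2)-\delta$. □

## 5. Example studies

The numbers in this section are evaluations of the formulas proved above. Consider (6) with $Q=z^2/2-zy+y^2$. Then $a=1/4$ and $\theta=1/2$, and the LQR gain is

$$K=\frac1{\sqrt{10}}\begin{bmatrix}2&-1\\-1&3\end{bmatrix}.$$

By Theorems 1 and 2, the relative error at $x^\circ=(1,1/2)$ tends to $9/\big(16(i+3)^2\big)$ as $\beta\to0$. Table 1 compares this limit with the bound that holds for every $\beta$ when the cross term $-zy$ is deleted and the corresponding LQR start is used.

**Table 1.** Sliding slopes and relative errors.

| $i$ | Slope $\kappa_i$ | Limit of $u_2^{(i)}(x^\circ)/\beta$ | Limiting error at $x^\circ$ | Bound without the cross term |
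|---|---|---|---|---|
| 0 | 1/3 | $-1$ | 0.0625 | 1 |
| 1 | 3/5 | $+1$ | 0.0352 | 0.25 |
| 2 | 7/17 | $-1$ | 0.0225 | 0.025 |
| 3 | 13/23 | $+1$ | 0.0156 | $3.1\times10^{-4}$ |
| 4 | 11/25 | $-1$ | 0.0115 | $4.7\times10^{-8}$ |
| 5 | 17/31 | $+1$ | 0.0088 | $1.1\times10^{-15}$ |

Without the cross term, four iterations give relative accuracy $10^{-6}$ for all $\beta$. With it, at least 747 are needed. In Theorem 3, take $a=10^{-4}$ and $\varepsilon=10^{-2}$. Then 12 iterations suffice without the constraint, while a guarantee for all input bounds requires at least 499.

## 6. Conclusions

Input saturation alone can destroy the uniform speed of policy iteration. For two integrators with a nondiagonal quadratic cost and the LQR start, each improvement reflects the sliding line, and the limiting error under deep saturation follows an exact inverse-square law. The bound concerns the exact iteration, so richer bases and better off-policy data cannot remove it.

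Three questions remain. First, the limits are taken with the iteration index fixed. The proof does not say how small $\beta$ must be, and it does not exclude eventual quadratic convergence for fixed $\beta$ and $r$ on a fixed compact set. Second, the limit (20) is exact at $x^\circ$, but no matching upper bound on $E_i$ over all of $\mathcal X$ has been proved. Third, the examples have two inputs, and linear plants with several states and one input are not covered.
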